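# Masked Pretraining (MPT) Recovers the Clusters of the Mask Graph in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked pretraining (MPT) is often explained through the mask graph: if labels survive masking and the graph has few weakly connected parts, its leading eigenvectors are good features. A masked model, however, only predicts single tokens, and the graph is exponentially large. We bridge this gap for arbitrary distributions on $K$ tokens. We first prove a converse to the local-to-global theorem for high-dimensional expanders. If no split of the data into parts of inverse-polynomial mass can be recognized from $m$ random tokens, then the data remain spectrally independent after conditioning on $m/\mathrm{polylog}$ random tokens. We then show that polynomially many queries to any model with small excess per-token loss, at a single suitable mask ratio, recover the clusters of the mask graph. The resulting features have linear-probing error within a constant factor of the mask-induced label error. For a bounded number of clusters, this covers labels that need as many as $K/\mathrm{polylog}(K)$ visible tokens. In the same regime, the optimal reconstruction can be independent of the label, and learning without the model can require superpolynomially many examples.

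## 1. Introduction

Self-supervised learning trains a model on a task that needs no labels and then uses it on tasks that do. In masked pretraining (MPT), the first task is to predict hidden tokens from visible ones (Devlin et al., 2019; Bao et al., 2022; He et al., 2022). The basic theoretical question is when solving this task helps with the second.

Zhang et al. (2022, 2026) proposed an answer that needs no generative model. They join each visible view to its masked complement in a *mask graph* and identify two conditions for transfer: the label should survive masking, and the graph should have few large eigenvalues. Under such conditions the leading eigenvectors are good features (HaoChen et al., 2021). What is missing is a route from the trained model to these features. The existing bound involves the total loss and additive constants, so it does not show that a nearly optimal model has small downstream error. The obstacle is real. We give an example where both conditions hold and the optimal predictions are independent of the label.

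In this paper, we show that the two conditions do suffice if the model may be queried repeatedly and the label survives a somewhat heavier mask. To compare two samples, we resample one of them with the model while gradually fixing its tokens to those of the other. This works only if the graph stays connected as tokens are fixed. Analyses of such procedures normally assume that property. Our main structural result derives it from connectivity of the original graph. The paper is organized as follows:

- In Section 2, we discuss earlier work, and in Section 3 we set up the problem.
- In Section 4, we prove that connectivity survives random conditioning (Theorem 3).
- In Section 5, we turn a masked model into a feature map and bound its downstream error by the label error and the *excess* pretraining loss (Theorem 5).
- In Section 6, we determine mask ratios at which the guarantee applies, analyze a toy model, and give a polynomial-time test for the presence of clusters.

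*Remark.* The results concern discrete tokens and the cross-entropy loss. They are asymptotic, and we do not optimize exponents. As in Zhang et al. (2026), we take the pretrained model as given and do not analyze its training.

## 2. Related Work

*Theoretical Understandings of Masked Pretraining.* Transfer guarantees are known under approximate conditional independence of views (Lee et al., 2021), for hidden Markov models (Wei et al., 2021), and for specific high-dimensional models (Medina Moreira et al., 2026). Tosh et al. (2021) assume only redundancy between views. They need a score for *pairs of whole views*, which a per-token model does not supply. We borrow their use of landmark samples. Cai and Shi (2026) show that masked prediction with large contexts can miss the weights of the modes of the data. We show that it nevertheless reveals which samples share a mode. To our knowledge, Theorem 5 is the first polynomial-time guarantee for the per-token loss under the spectral conditions alone.

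*Local-to-Global Theorems.* Bounded correlations under all conditionings, known as spectral independence, imply a spectral gap (Alev and Lau, 2020; Anari et al., 2020; Chen and Eldan, 2022). Bounds under typical conditionings give weak Poincaré inequalities (Huang et al., 2025). The closest converse is due to Anari et al. (2024): an optimal spectral gap for Glauber dynamics implies spectral independence of the measure itself. Applying it to a conditioned measure requires a gap for that conditioned measure. Theorem 3 removes this requirement for random conditionings.

*Sources of the Techniques.* Chandrasekaran et al. (2026) and Baliga (2026) derive polynomial approximations from control of conditioned measures. We argue in the opposite direction. Our approximation uses a discrete form of the Stein kernels of Courtade et al. (2019) and Appell expansions. Related cumulant expansions appear in recent work on the Kannan–Lovász–Simonovits conjecture (see Li and Zadik, 2026). We also use exponential cutoffs (Gromov and Milman, 1983), removal of poorly expanding sets (Kannan et al., 2004), and Markov's inequality for polynomials as in Nisan and Szegedy (1994). The algorithm combines self-reducibility (Jerrum et al., 1986) with Wald's sequential test.

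## 3. Mathematical Formulation for Masked Pretraining and Its Clusters

Let $X\sim\mu$ be a sample in $[q]^K$, where $K,q\ge2$, and let $Y$ be a label jointly distributed with $X$. An *$m$-view* is $V_m=(S,X_S)$, where $S$ is an independent uniform $m$-subset of $[K]$. Its mask ratio is $1-m/K$. The *label error* $\alpha(m)$ is the Bayes error of predicting $Y$ from $V_m$. We write $C$ for absolute constants that may change between occurrences.

An $n$-view can simulate independent views of the same sample whose sizes sum to at most $n$. To do so, draw the index sets and send their union into $S$ by a uniformly random injection.

*The Pretraining Loss.* A model returns a distribution $\hat\mu_j(\cdot\mid v)$ for each $n$-view $v$ and masked position $j$. These distributions need not come from a joint law. With $j$ a uniform masked position, the excess cross-entropy loss is
$$\Delta_n=\mathbb E\,\mathrm{KL}\big(\mu(X_j=\cdot\mid V_n)\,\|\,\hat\mu_j(\cdot\mid V_n)\big).$$

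*The Mask Graph.* Let $P_S$ denote conditional expectation given $X_S$. The mask graph joins $X_S$ to $X_{S^c}$, and its two-step graph is the augmentation graph of Zhang et al. (2026). The latter has no edges between different masks. Its normalized block for $S$ has the nonzero eigenvalues $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ of $P_SP_{S^c}P_S$. We count clusters as follows.

**Definition 1.** A *reader* is a randomized map $h$ from $m$-views to $[r]$. Its $y$-th *core* is $\{x:\Pr(h(V_m)=y\mid X=x)\ge2/3\}$. Let $r_\theta(m)$ be the largest $r$ for which some reader has all $r$ cores of mass at least $\theta$. We call $\mu$ *$(m,\theta)$-indivisible* if $r_\theta(m)=1$.

The count $r_\theta(m)$ is nondecreasing in $m$. A reader with two outputs is called a *test*. Each of the usual spectral conditions bounds the count.

**Proposition 2.** *Let $n_0\le K/2$, let $S$ be a uniform $n_0$-set, and let $0<\gamma\le1$. Suppose that one of the following holds:*

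1. *$\mathbb E\,\lambda_{k+1}(S)\le1-\gamma$;*
2. *the $(k+1)$-th largest eigenvalue of $\mathbb E\,P_S$, which describes contrastive learning with two independent masks, is at most $1-\gamma$;*
3. *the Glauber operator $\sum_j(I-P_{[K]\setminus\{j\}})$ has at most $k$ eigenvalues below $\gamma$.*

*Then $r_\theta(m)\le k$ whenever $\theta\le1/2$ and $m\le\gamma n_0/(Ck\log^2(2/\theta))$.*

## 4. Connectivity of the Mask Graph Survives Random Conditioning

For a view $v$, put $a_{jb}(v)=\Pr(X_j=b\mid v)$. We measure the correlations that remain after seeing $v$ by the *influence*
$$I_\varepsilon(v)=\max_{0\ne\xi\in\mathbb R^{K\times q}}\frac{\mathrm{Var}\big(\sum_j\xi_{j,X_j}\mid v\big)}{\sum_{j,b}(a_{jb}(v)+\varepsilon)\,\xi_{jb}^2}.$$
This is the spectral independence constant of the conditioned measure, with very rare token values discounted. It is at most $1$ for independent tokens, and always at most $K$.

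**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\mu$ be any distribution on $[q]^K$ and let $0<\varepsilon\le1/2$. Let $M_0\ge C_0\log^7(Kq/\varepsilon)$ and $n\ge1$ be integers with $M_0n\le K$.*

*(a) If $\mu$ is $(M_0n,(\varepsilon/Kq)^{C_0})$-indivisible, then for every $i\le n$,*
$$\Pr\big(I_\varepsilon(V_i)>K/(4n)\big)\le\varepsilon.\tag{1}$$

*(b) Suppose the probability in (1) is at most $2\varepsilon$ for every $i<n$. Then for each $i<n$ there is a function $\delta\ge0$ with $\mathbb E\,\delta(V_i)\le10qn\varepsilon$ such that, for all $F:[q]^K\to[-1,1]$ and all $i$-views $v$,*
$$\mathrm{Var}(F\mid v)\le2\,\mathbb E\big[\mathrm{Var}(F\mid V_n)\mid V_i=v\big]+\delta(v).\tag{2}$$
*Here $V_n$ is a uniform extension of $V_i$. Moreover, $\mu$ is $(m,40qn\varepsilon)$-indivisible for all $m\le n/M_0$.*

Part (b) is the familiar local-to-global direction, and part (a) is the new converse. Together they show that a large influence under a random mask occurs exactly when a fixed, mask-independent cluster can be read, up to polylogarithmic factors in the number of visible tokens and polynomial factors in probability. No lower bound on marginals and no graphical structure is assumed.

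*Proof Sketch.* Indivisibility forces the optimal predictor to be close to a polynomial of logarithmic degree in the mask bits, simultaneously for a range of mask ratios. Suppose the influence is $\lambda$. Then revealing a further fraction $2/\lambda$ of the tokens explains half the variance in the top direction. The explained variance is thus close to a bounded low-degree polynomial in the visible fraction that rises very steeply. Markov's inequality for polynomials limits this slope, and hence $\lambda$.

Proposition 2 with $k=1$ gives a consequence for Markov chains.

**Corollary 4.** *Let $\ell=\log(Kq/\varepsilon)$ and $0<\gamma\le1$. Suppose that $\gamma\,\mathrm{Var}F\le\sum_j\mathbb E\,\mathrm{Var}(F\mid X_{-j})$ for all $F$. Then for every $i\le\gamma K/(C\ell^9)$, we have $I_\varepsilon(V_i)\le C\ell^9/\gamma$ with probability at least $1-\varepsilon$.*

The conditioning must be random in Theorem 3(a). Changing the uniform distribution on an event of mass $q^{-i}$ can make all remaining tokens equal after one particular choice of $i$ tokens.

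## 5. Extracting Features from a Masked Model at a Single Mask Ratio

### 5.1 Comparing Two Samples with the Model

A *run with pinned set $T$* is a sequence of $N$ views, each with $n$ visible positions including $T$. To get the next view, fill a uniform masked position by sampling from the model, and then mask a uniform visible position outside $T$. The model is only ever called on $n$-views.

The procedure $\mathrm{Same}(x,x')$ has parameters $N$ and $\eta$. Let $m=\lfloor n/2\rfloor$. Draw uniform distinct positions $j_1,\dots,j_m$, and put $T_i=\{j_1,\dots,j_i\}$. Let $v$ be a random $n$-view of $x$, and let $\hat\Lambda_0=1$. For $i=0,\dots,m-1$, call a view a *hit* if it shows the value $x'_{j_{i+1}}$ at position $j_{i+1}$, and do the following.

1. Perform a run from $v$ with pinned set $T_i$. Let $\hat p_i$ be its fraction of hits.
2. Perform a run with pinned set $T_i$ from a fresh $n$-view of $x'$, whose visible set is uniform among those containing $T_i$. Let $\hat p_i'$ be its fraction of hits.
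3. Set $\hat\Lambda_{i+1}=\hat\Lambda_i\hat p_i/\hat p_i'$. Return $0$ if $\hat p_i'=0$ or $\hat\Lambda_{i+1}<2\eta$.
4. Replace $v$ by a uniformly chosen hit of the first run.

If the loop ends, return $1$. Given independent unlabeled *landmarks* $x^1,\dots,x^d\sim\mu$, our feature map is
$$f(x)=\big(\mathrm{Same}(x^1,x),\dots,\mathrm{Same}(x^d,x)\big).$$

### 5.2 Theoretical Guarantees on Downstream Classification

Fix $k\ge2$ and $0<\varepsilon\le1/2$. Put
$$\Gamma=Kqk/\varepsilon,\qquad\theta=\Gamma^{-C_1},\qquad M=\lceil C_2\log^7\Gamma\rceil,$$
where the absolute constants $C_1,C_2$ are fixed in the proof. Call $n$ a *plateau* if $M\le n\le K/M$ and
$$r_\theta(\lfloor n/M\rfloor)=r_\theta(Mn)\le k.$$
In words, no new cluster becomes readable near this mask ratio.

**Theorem 5.** *Let $n$ be a plateau and let $d=\lceil4k/\varepsilon\rceil$. There are $N$ and $\eta$, depending only on $K,q,k,\varepsilon$, for which $f$ takes at most $\Gamma^C$ model calls and operations and has the following property. For every model and every label $Y$ with at most $k$ values, there is a matrix $W$, chosen as a function of the landmarks, with*
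$$\Pr\big(\arg\max Wf(X)\ne Y\big)\le3\,\alpha(\lfloor n/M\rfloor)+\varepsilon+\Gamma^C\sqrt{\Delta_n}.$$
*If the landmarks are labeled, copying the label of the first landmark with $f_l(X)=1$ satisfies the same bound with $6$ in place of $3$. The probability includes the landmarks and the coins of the algorithm.*

An inverse-polynomial excess loss therefore suffices, and $O(k/\varepsilon)$ labels are enough. The features do not depend on $Y$, so one feature map serves every label that survives masking.

*Proof Sketch.* At a plateau, the data split into readable clusters, each of which is indivisible. A run stays in its cluster, and Theorem 3 shows that its averages converge even with pinned tokens. Hence $\hat\Lambda_i$ tracks the likelihood ratio of $x'_{T_i}$ under the clusters of $x$ and $x'$. Stopping when this ratio becomes small keeps all queries within a polynomial density ratio of the training distribution.

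## 6. Further Analysis of the Mask Ratio

### 6.1 The Spectral Conditions Provide a Good Mask Ratio

**Corollary 6.** *Assume any one of the conditions of Proposition 2, and put $m_{\max}=\gamma n_0/(Ck\log^2\Gamma)$. Let $m_1\ge1$.*

*(a) If $m_1M^{2k}\le m_{\max}$, then one of the $k$ values $n=m_1M^{2i+1}$, $0\le i<k$, is a plateau.*

*(b) Suppose there are exactly $k$ classes, each of mass at least $\varepsilon$, and some reader of $m_1$-views errs with probability at most $1/6$ on each class. Then every $n\in[Mm_1,\,m_{\max}/M]$ is a plateau.*

*In both cases, Theorem 5 holds with $\alpha(m_1)$ in place of $\alpha(\lfloor n/M\rfloor)$.*

*Proof.* For (a), the $k+1$ numbers $r_\theta(m_1M^{2i})$, $0\le i\le k$, are nondecreasing and lie in $[k]$. Two consecutive ones are therefore equal. For (b), Markov's inequality shows that each core contains half of its class, so $r_\theta(m_1)\ge k$. Finally, $\alpha$ is nonincreasing. ∎

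Part (b) makes the trade-off described by Zhang et al. (2026) precise. Every mask ratio works that is light enough to preserve the classes and heavy enough to erase all finer clusters, with a polylogarithmic margin on each side.

### 6.2 A Toy Model Where the Queries Are Needed

Fix $A\ge17$, and put $w=\lfloor\log K/(2A\log\log K)\rfloor$ and $q=2K$. Each token is a pair $(\sigma,\iota)\in\{\pm1\}\times[K]$. Let $h:[K]^w\to\{\pm1\}$ and let $Y$ be a uniform sign. Given $Y$, the sample consists of $\lfloor K/w\rfloor$ independent blocks of $w$ tokens, each with density
$$1+\tfrac12\,Y\sigma_1\sigma_2\,h(\iota_1,\dots,\iota_w)$$
relative to the uniform law. Leftover tokens are uniform.

**Proposition 7.** *As $K\to\infty$, the following hold.*

*(a) For every $h$, we have $\lambda_3(S)\le4/9$ for all $S$, and $\alpha(\lceil K/\log^AK\rceil)=o(1)$.*

*(b) For every $h$ and every mask, the optimal predictions for all masked tokens are jointly independent of $Y$.*

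*(c) Every learner that has at most $K^{w/3}$ labeled examples and no model has error at least $1/2-o(1)$ for some $h$.*

By (a), Corollary 6(b) applies for fixed $\varepsilon$. With the model, $O(1/\varepsilon)$ labels then suffice. Without it, $K^{\Omega(\log K/\log\log K)}$ examples are necessary. By (b), no probe of a single reconstruction does better than chance.

### 6.3 Testing for Clusters Without Labels

Zhang et al. (2026, Section 6.3) estimate connectivity by a token-overlap heuristic. Theorem 3 gives a test with a guarantee. The influence $I_\varepsilon(v)$ is the top eigenvalue of a $Kq\times Kq$ matrix, which is determined by the exact predictions at $v$ and at its one-token extensions. Given exact predictions for views of size at most $n$, we can estimate each probability in (1) to within $\varepsilon/3$ by sampling. This distinguishes, in polynomial time, distributions that are $(M_0n,(\varepsilon/Kq)^{C_0})$-indivisible from those that are not $(\lfloor n/M_0\rfloor,40qn\varepsilon)$-indivisible.

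## 7. Conclusion

We showed that connectivity of the mask graph survives random conditioning, and used this to extract its clusters from a per-token model in polynomial time. Two questions remain open. The first is whether the polylogarithmic margins can be replaced by constants. The second is whether the factor $M^{2k}$ in Corollary 6(a) can be made polynomial in $k$, which would cover data with continuous latent variables.

## Appendix A. Proofs

Norms are $L^2$ norms unless marked otherwise. We use three classical facts.

- *Cheeger's inequality* (Lawler and Sokal, 1988). A reversible chain whose conductance is at least $\Phi$ has spectral gap at least $\Phi^2/2$.
- *Markov's inequality for polynomials.* A polynomial $P$ of degree $d$ on an interval of length $T$ satisfies $\max|P'|\le2d^2\max|P|/T$.
- *The Bernoulli–Laplace gap* (Diaconis and Shahshahani, 1987). On $n$-subsets of a $K$-set, the walk that adds a uniform element and then removes one has gap $K/((n+1)(K-n))\ge1/(n+1)$.

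### A.1 Proof of Proposition 2

**Lemma 8.** *Let $G(x)$ be the acceptance probability of a test on $m$-views of $x$. Suppose $\mu(G\ge2/3)\ge\theta$, where $\theta\le1/2$, and put $L=\log(2/\theta)$. There is $f:[q]^K\to[0,1]$, vanishing on $\{G\le1/2\}$, with $\|f\|^2\ge\theta$ and*
$$\mathbb E\,\mathrm{Var}(f\mid V_n)\le CL^2\frac mn\|f\|^2\qquad(m\le n\le K).$$
*If $m\le K/(6L)$, then also $\sum_j\mathbb E\,\mathrm{Var}(f\mid X_{-j})\le CL^2(m/K)\|f\|^2$.*

*Proof.* Let $a=6\log(1+1/\theta)\le6L$. Put $\varphi(y)=\theta(e^{a(\bar y-1/2)}-1)$, where $\bar y$ is $y$ clipped to $[1/2,2/3]$, and let $f=\varphi(G)$. Since $\varphi(2/3)=1$, we have $\|f\|^2\ge\theta$. Moreover,
$$|\varphi(y)-\varphi(y')|\le(\varphi(y)+\theta)(e^{a|y-y'|}-1),\qquad\|f+\theta\|^2\le4\|f\|^2.$$
From $V_n$, simulate $N=\lfloor n/m\rfloor$ tests and let $\hat G$ be their average. If $a^2\le N$, Hoeffding's inequality gives $\mathbb E[(e^{a|\hat G-G|}-1)^2\mid X]\le Ca^2/N$. Estimating $f$ by $\varphi(\hat G)$ proves the first bound. If $a^2>N$, that bound is trivial.

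For the second bound, put $p=m/K$. Let $G^{(j)}$ be the acceptance probability given that $j$ is masked, which does not depend on $x_j$. For fixed $x$, the difference $d_j=G-G^{(j)}$ satisfies $|d_j|\le p$. Also, $(1-p)d_j$ is the covariance of the test outcome with $\mathbf 1[j\in S]$. The covariance matrix of these indicators has norm at most $2p(1-p)$, so $\sum_jd_j^2\le p$. Now estimate $f$ by $\varphi(G^{(j)})$ and use $a|d_j|\le1$. ∎

If both cores of a test have mass at least $\theta$, the lemma gives two functions with disjoint supports. One of the supports has mass at most $1/2$, and the corresponding function satisfies
$$\mathrm{Var}f\ge\|f\|^2/2.\tag{3}$$

*Proof of Proposition 2.* Suppose $r_\theta(m)\ge k+1$. Lemma 8 gives $k+1$ disjointly supported unit functions $f_y$, each with energy at most $\delta=CL^2m/n_0$. On their span, a nonnegative quadratic form is bounded by its trace. Conditions 2 and 3 therefore force $(k+1)\delta\ge\gamma$.

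For condition 1, let $e(S)=\sum_y\|f_y-P_Sf_y\|^2$. Both $e(S)$ and $e(S^c)$ have mean at most $(k+1)\delta$. Every unit $f$ in the span satisfies
$$\|P_{S^c}P_Sf\|\ge\langle P_Sf,P_{S^c}f\rangle\ge1-\tfrac32\big(e(S)+e(S^c)\big).$$
Hence $\mathbb E\lambda_{k+1}(S)\ge1-6(k+1)\delta$. In each case we contradict the bound on $m$. ∎

### A.2 Polynomial Approximation of the Optimal Predictor

Let $X\sim\nu$. Let $S_t$ contain each position independently with probability $t$, coupled so as to increase with $t$, and put $\tilde V_t=(S_t,X_{S_t})$. Write
$$s_i=\mathbf 1[i\in S_t],\qquad u=\frac t{1-t},\qquad\psi_i=(1+u)s_i-u,\qquad\psi_B=\prod_{i\in B}\psi_i.$$
The $\psi_B$ are orthogonal, with $\mathbb E\psi_B^2=u^{|B|}$. A superscript $(p)$ means that $t=p$. Direct calculation gives $\mathbb E[\psi_B^{(p)}\mid S_t]=\psi_B$ for $t\le p$.

**Lemma 9.** *Let $K\ge\max(D,16)$, $1/K\le p\le1/2$ and $\kappa=K^{-20D}$. Suppose that for all $|A|\le D$ and all $F$,*
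$$\mathbb E\,\mathrm{Var}(F\mid X_A)\le3\,\mathbb E\,\mathrm{Var}(F\mid X_A,\tilde V_p)+\kappa^2\|F\|_\infty^2.\tag{4}$$
*Then for every $\phi:[q]^K\to[0,1]$ there is an expression*
$$Q_t=\sum_{|B|<D}c_B(X_B;u)\prod_{i\in B}s_i,$$
*with coefficients that are polynomials in $u$ of degree less than $D$, such that*
$$\big\|\mathbb E[\phi\mid\tilde V_t]-Q_t\big\|\le3\cdot2^{-D}\quad\text{for all }t\le t_*:=\frac p{1764D}.$$

*Proof.* A *term of type $(n,l)$* is an expression $H=u^n\sum_{|B|=l}H_B(X)\psi_B$, where the $H_B$ do not depend on $t$. Its *weight* is $w=2n+l$. Its norm is $u^{w/2}|H|$, where $|H|^2=\sum_B\|H_B\|^2$. Put
$$u_0=\frac p{1-p}\in[1/K,1],\qquad\beta=7\sqrt D,\qquad R=K^5.$$
Call $H$ *tame* if $u_0^{w/2}|H|\le\beta^w$ and $\max_B\|H_B\|_\infty\le R^w$.

*Claim.* Let $H$ be tame of weight $w<D$. For all $t\le p$, it has the same conditional expectation given $\tilde V_t$ as a sum of

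- an expression of the form required for $Q_t$,
- at most two tame terms of each weight $w+i$, $i\ge1$, and
- an error of norm at most $6^{-D}$.

The claim implies the lemma. Start from $\phi$, which is tame of weight $0$, and apply the claim until all remaining terms have weight at least $D$. By induction, at most $3^w$ terms of weight $w$ ever appear. For $t\le t_*$, we have $u/u_0\le t/p\le1/(36\beta^2)$. The remaining terms thus have total norm at most $\sum_{w\ge D}2^{-w}$, and the errors contribute at most $3^D6^{-D}$.

To prove the claim, write $H_B=F_B+c_B$ with $c_B=\mathbb E[H_B\mid X_B]$. We treat the two parts separately.

*Step 1: the centered part.* Define
$$\mathcal P_BF=\mathbb E\big[\mathbb E[F\mid X_B,\tilde V_p]\mid X\big].$$
This operator is positive semidefinite, contracts both norms, and preserves the condition $\mathbb E[F\mid X_B]=0$. For such $F$, inequality (4) gives
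$$\|\mathcal P_BF\|^2\le\langle F,\mathcal P_BF\rangle\le\tfrac23\|F\|^2+\tfrac13\kappa^2\|F\|_\infty^2.$$
It follows that $\|\mathcal P_B^jF_B\|\le(2/3)^{j/2}\|F_B\|+2\kappa R^w$. Put $\tau=25D^2$ and $U_B=\sum_{j<\tau}\mathcal P_B^jF_B$. There are at most $K^D$ sets $B$, so
$$u_0^{w/2}\Big(\sum_B\|U_B\|^2\Big)^{1/2}\le6\beta^w+1,\qquad\|U_B\|_\infty\le2\tau R^w.$$
For fixed $X$, expand in the mask bits outside $B$:
$$\mathbb E[U_B\mid X_B,\tilde V_p]=\sum_{E\subseteq B^c}G_{B,E}(X)\,\psi_E^{(p)}.$$
The constant coefficient is $\mathcal P_BU_B$. By Parseval's identity,
$$\sum_Eu_0^{|E|}\|G_{B,E}\|^2\le\|U_B\|^2,\qquad\|G_{B,E}\|_\infty\le u_0^{-|E|/2}\|U_B\|_\infty.$$
Condition the expansion on $(X_B,\tilde V_t)$, and use $U_B-\mathcal P_BU_B=F_B-\mathcal P_B^\tau F_B$. This gives
$$\mathbb E\Big[F_B-\mathcal P_B^\tau F_B-\sum_{E\ne\emptyset}G_{B,E}\psi_E\;\Big|\;X_B,\tilde V_t\Big]=0.$$
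Multiply by $u^n\psi_B$ and sum over $B$. The functions $\mathcal P_B^\tau F_B$ give an error of norm at most
$$(2/3)^{\tau/2}\beta^D+2\kappa R^DK^{D/2}\le6^{-D}.$$
The sets $E$ of size $i$ give a term $H'$ of type $(n,l+i)$, with coefficients $H'_A=\sum_{B\subset A,\,|B|=l}G_{B,A\setminus B}$. Each sum has $\binom{l+i}i\le D^i$ summands. Hence
$$u_0^{(w+i)/2}|H'|\le7D^{i/2}\beta^w\le\beta^{w+i},\qquad\|H'_A\|_\infty\le2\tau(D\sqrt K)^iR^w\le R^{w+i}.$$
So $H'$ is tame.

*Step 2: the local part.* For $|A|<l$, define by downward induction
$$c_A=-\mathbb E\Big[\sum_{B\supsetneq A,\,|B|\le l}c_B\;\Big|\;X_A\Big].$$
Put $J_A=\sum_{B\supseteq A,\,|B|\le l}c_B$. Then $J_A=c_A$ for $|A|=l$, and $\mathbb E[J_A\mid X_A]=0$ for $|A|<l$. Expanding products gives
$$u^n\sum_{|B|\le l}u^{l-|B|}c_B\prod_{i\in B}(\psi_i+u)=u^n\sum_{|A|\le l}u^{l-|A|}J_A\psi_A.$$
The left side has the form required for $Q_t$, because $\psi_i+u=(1+u)s_i$. On the right, the sets of size $l$ give the local part of $H$. The sets of size $l-i$ give a term of type $(n+i,l-i)$, which has weight $w+i$. It remains to check that these terms are tame.

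For $|A|=l-i$ with $i\ge1$, induction gives $\|c_A\|_\infty\le(2K)^iR^w$. Hence $\|J_A\|_\infty\le2(2K)^iR^w\le R^{w+i}$. Next, the estimator
$$\sum_{B\supseteq A}c_B\prod_{j\in B\setminus A}\frac{s_j^{(p)}}p=\sum_{E\subseteq A^c}u_0^{-|E|}J_{A\cup E}\,\psi_E^{(p)}$$
is a function of $(X_A,\tilde V_p)$. Here all index sets $B$ and $A\cup E$ have size at most $l$. Its mean squared error for $J_A$ is $\sum_{E\ne\emptyset}u_0^{-|E|}\|J_{A\cup E}\|^2$. Put $N_i=u_0^{w+i}\sum_{|A|=l-i}\|J_A\|^2$. Applying (4) to each $J_A$ and summing yields
$$N_i\le3\sum_{j<i}D^{i-j}N_j+1.$$
Since $N_0\le\beta^{2w}$ and $\beta^2=49D$, induction gives $N_i\le\beta^{2(w+i)}$. This proves the claim. ∎

### A.3 Proof of Theorem 3

**Part (a).** Put $\ell=\log(Kq/\varepsilon)$, $m=M_0n$ and $\theta=(\varepsilon/Kq)^{C_0}$. Let $D$ be a sufficiently large constant multiple of $\ell$, rounded up. We take $C_0$ large after fixing all other constants. In particular, $K\ge M_0\ge\max(D,16)$.

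*Step 1: removing a small set creates a gap.* For a finite measure $\nu$, let $\mathrm{err}_\nu(B)$ be the least $\nu$-weighted error of a test for $\mathbf 1_B(X)$ from an $m$-view. Choose $A$ of largest mass subject to
$$\mu(A)\le3/4,\qquad\mathrm{err}_\mu(A)\le\mu(A)/100.$$
The empty set qualifies. By Markov's inequality, the cores of the optimal test for $A$ have masses at least $0.97\mu(A)$ and $0.22$. Indivisibility gives $\mu(A)<2\theta$.

Let $\nu=\mu(\cdot\mid A^c)$. Every $B\subseteq A^c$ with $0<\nu(B)\le1/2$ has $\mathrm{err}_\nu(B)>\nu(B)/100$. Otherwise, accepting when either test accepts would show that $A\cup B$ qualifies. Since $\mathbb E_\nu\mathrm{Var}(\mathbf 1_B\mid V_m)\ge\mathrm{err}_\nu(B)/2$, Cheeger's inequality gives
$$\mathrm{Var}_\nu F\le C\,\mathbb E_\nu\mathrm{Var}(F\mid V_m)\quad\text{for all }F.\tag{5}$$
We work under $\nu$ in Steps 2 to 4.

*Step 2: very small sets cannot be read.* Put $\theta_1=K^{-40D}/(8q^D)$, so that $\log(2/\theta_1)\le C\ell^2$. By Lemma 8, (3) and (5), the measure $\nu$ is $(m',\theta_1)$-indivisible for $m'=\lfloor m/(C\ell^4)\rfloor$.

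A $\lceil100pK\rceil$-view simulates $\tilde V_p$ except with probability $1/100$. A majority of constantly many repetitions restores the thresholds $1/3$ and $2/3$. Hence, for $p=m'/(CK)\in[1/K,1/2]$, no test on $\tilde V_p$ has both cores of mass at least $\theta_1$.

*Step 3: verifying (4).* Let $g$ be a real function of $\tilde V_p$. Let $y$ be its least value such that
$$\nu\{x:\Pr(g\le y\mid x)\le1/3\}<\theta_1.$$
By minimality, $\nu\{x:\Pr(g<y\mid x)\le1/3\}\ge\theta_1$. Step 2 then gives $\nu\{x:\Pr(g<y\mid x)\ge2/3\}<\theta_1$. So outside a set of mass $2\theta_1$, both $g\le y$ and $g\ge y$ have conditional probability greater than $1/3$. For such $x$ and every real $z$,
$$(z-y)^2\le3\,\mathbb E[(z-g)^2\mid X=x].$$
For each $a\in[q]^A$, apply this to $g_a=\mathbb E[F\mid X_A=a,\,X_{S_p\setminus A}]$, set to zero where undefined, and call the resulting value $y_a$. Taking $z=F(x)$ and $a=x_A$, we obtain
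$$\mathbb E(F-y_{X_A})^2\le3\,\mathbb E\,\mathrm{Var}(F\mid X_A,\tilde V_p)+8q^D\theta_1\|F\|_\infty^2.$$
This implies (4).

*Step 4: bounding the influence.* Let $a_t=(\Pr(X_j=b\mid\tilde V_t))_{j,b}$. Lemma 9, applied to each coordinate, gives a vector $Q_t$ with $\mathbb E|a_t-Q_t|^2\le9Kq4^{-D}$ for $t\le t_*$.

Fix $t\le t_*/2$. Put $J=400D^2$ and
$$t_g=t+g\,\frac{t_*-t}J\quad(0\le g\le J),\qquad\Lambda=\frac{2J}{t_*-t}.$$
Except with probability $9(J+1)Kq4^{-D}/\varepsilon$, the view $\tilde V_t$ satisfies
$$\mathbb E\big[|a_{t_g}-Q_{t_g}|^2\mid\tilde V_t\big]\le\varepsilon\quad\text{for all }g.\tag{6}$$
Fix such a view and suppose $\lambda:=I_\varepsilon(\tilde V_t)>\Lambda$. Note that $\Lambda\ge100$. Take a maximizer $\xi$ whose denominator equals $1$, so that $|\xi|^2\le1/\varepsilon$. The variance explained by time $s$ is
$$\Phi(s)=\mathbb E\big[\langle\xi,a_s-a_t\rangle^2\mid\tilde V_t\big]\in[0,\lambda],\qquad\Phi(t)=0.$$
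By time $s$, each hidden token is revealed independently with probability $r=(s-t)/(1-t)$. Estimate $\sum_j\xi_{j,X_j}$ by keeping the known summands and dividing the newly revealed ones by $r$. The mean squared error is at most $r^{-1}\sum_{j,b}(a_t)_{jb}\xi_{jb}^2\le1/(s-t)$. Hence $\lambda-\Phi(s)\le1/(s-t)$, and so $\Phi(t_1)\ge\lambda/2$.

Now consider
$$P(s)=(1-s)^{2D}\,\mathbb E\big[\langle\xi,Q_s-a_t\rangle^2\mid\tilde V_t\big].$$
This is a polynomial in $s$ of degree at most $4D$. Indeed, the coefficients of $(1-s)^DQ_s$ have degree at most $D$, and a product of at most $2D$ mask bits has conditional mean of degree at most $2D$. Also, $(1-s)^{2D}\ge0.99$ on $[t,t_*]$. By (6) and the triangle inequality,
$$P(t_0)\le0.01\lambda,\qquad P(t_1)\ge0.36\lambda,\qquad0\le P(t_g)\le1.21\lambda.$$
Markov's inequality for polynomials gives $\max|P|\le1.21\lambda+0.04\max|P|$, so $\max|P|\le2\lambda$. Applying it again gives $P(t_1)-P(t_0)\le0.16\lambda$, a contradiction. Therefore (6) implies
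$$I_\varepsilon(\tilde V_t)\le\Lambda\le\frac{1600D^2}{t_*}\le\frac{C\ell^7K}m\le\frac K{8n}.$$

*Step 5: returning to $\mu$.* For $i\le n$, take $t=i/K$, which is at most $t_*/2$. Since $\Pr(|S_t|=i)\ge1/(K+1)$, our choice of $D$ gives $I_\varepsilon^\nu(V_i)\le K/(8n)$ with $\nu$-probability at least $1-\varepsilon/2$.

Let $\omega(v)=\mu(A\mid v)$, which has mean less than $2\theta$. In the definition of $I_\varepsilon$, the numerator under $\mu$ is at most $1-\omega$ times that under $\nu$, plus $4K\omega|\xi|^2$. The denominator under $\mu$ is at least $1-\omega$ times that under $\nu$, and also at least $\varepsilon|\xi|^2$. Thus $I^\mu_\varepsilon\le I^\nu_\varepsilon+4K\omega/\varepsilon$. Since $K/(8n)\ge1$, the probability in (1) is at most $\varepsilon/2+2\theta+8K\theta/\varepsilon\le\varepsilon$. ∎

**Part (b).** Reveal tokens in random order. Condition on $V_l$, where $l<n$, and let $\chi_{jb}=\mathrm{Cov}(F,\mathbf 1[X_j=b])$. Revealing one more token reduces the variance of $F$ on average by
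$$\frac1{K-l}\sum_{j\text{ hidden}}\ \sum_{b:\,a_{jb}>0}\frac{\chi_{jb}^2}{a_{jb}}.$$
By Cauchy–Schwarz, $\sum_{j,b}\chi_{jb}^2/(a_{jb}+\varepsilon)\le I_\varepsilon(V_l)\,\mathrm{Var}(F\mid V_l)$. Since $|\chi_{jb}|\le2a_{jb}$, removing $\varepsilon$ from a denominator adds at most $4\varepsilon$. So the reduction is at most $\mathrm{Var}(F\mid V_l)/(2n)+4q\varepsilon$ when $I_\varepsilon(V_l)\le K/(4n)$. It is always at most $1$. Summing over $i\le l<n$ proves (2) with
$$\delta(v)=2\sum_{l=i}^{n-1}\Pr\big(I_\varepsilon(V_l)>K/(4n)\mid V_i=v\big)+8qn\varepsilon.$$
Finally, suppose a test on $m$-views, $m\le n/M_0$, has both cores of mass at least $40qn\varepsilon$. Lemma 8, (3) and (2) with $i=0$ give $f$ with $\|f\|^2\ge40qn\varepsilon$ and $\|f\|^2/2\le\|f\|^2/5+10qn\varepsilon$. This is impossible. ∎

### A.4 Proof of Theorem 5

Put $m_1=\lfloor n/M\rfloor$, $m=\lfloor n/2\rfloor$, $N_0=10^4$ and $m_2=\lfloor Mn/(2N_0)\rfloor$.

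**Lemma 10.** *There is a partition $Z:[q]^K\to[r]$ with $r\le k$, cell masses $\pi_z$ and cell distributions $\nu_z$, such that:*

1. *$Z(X)$ can be predicted from an $m$-view with error at most $2\theta$;*
2. *each $\nu_z$ is $(m_2,2\theta/\pi_z)$-indivisible;*
3. *for every label $Y$ with at most $k$ values, some map $\varphi$ satisfies $\Pr(Y\ne\varphi(Z))\le3\alpha(m_1)+2k^2\theta$.*

*Proof.* Take a reader attaining $r=r_\theta(m_1)$, and let $G_y(x)$ be its probability of output $y$. Put $Z=\arg\max_yG_y$ and $B=\{\max_yG_y<0.6\}$. Let $G$ be the acceptance probability of any test on $m_2$-views. An $Mn$-view can simulate $N_0$ repetitions of both the reader and the test. By Chebyshev's inequality, the resulting frequencies $\hat G_y$ and $\hat G$ are all within $0.03$ of their means with probability at least $2/3$.

Suppose $\mu(B)\ge\theta$. Output $y$ if $\hat G_y>0.63$, and output $r+1$ if there is no such $y$. This reader has $r+1$ cores of mass at least $\theta$, contradicting the plateau. Hence $\mu(B)<\theta$. A majority of $\lfloor M/2\rfloor$ readings now proves item 1, as $e^{-\lfloor M/2\rfloor/50}\le\theta$.

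Suppose both cores of the test meet $\{Z=z\}$ in mass at least $2\theta$. Output $\arg\max_y\hat G_y$, but split the output $z$ according to whether $\hat G>1/2$. This again gives $r+1$ cores of mass at least $\theta$, and proves item 2.

For item 3, take the Bayes reader of $Y$ from $m_1$-views. Let $Y^*(x)$ index the core containing $x$, if there is one. Markov's inequality gives $\Pr(Y^*\ne Y)\le3\alpha(m_1)$. By item 2, each cell has at most one $y$ with $\mu(Z=z,Y^*=y)\ge2\theta$. Let $\varphi(z)$ be this $y$ when it exists. ∎

*Choice of parameters.* Put
$$\eta=\frac\varepsilon{32kd},\qquad b_0=\frac{\eta^3}{qK^2},\qquad\zeta=\frac{b_0}{10K}.$$
Choose $N=\lceil\Gamma^C\rceil$ and $\varepsilon_1=\Gamma^{-C}$ so that
$$q\big(12K/N+\sqrt{10qK\varepsilon_1}\big)^{1/2}\le\frac{\zeta\eta^2}{2K}.$$
Next choose $C_1$ so that $4N\theta/\eta\le\zeta\eta^2/(2K)$, $4\theta\le\eta^3$ and $2\theta/\eta\le(\varepsilon_1/Kq)^{C_0}$. Finally, choose $C_2$ large. Then Theorem 3 applies, with parameter $\varepsilon_1$, to every $\nu_z$ with $\pi_z\ge\eta$.

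Fix such a $z$. A *history* at stage $i<m$ is $\omega=(j_1,\dots,j_{i+1},x_{T_i})$ with $\nu_z(x_{T_i})>0$. Let $\Pi_\omega^z$ be the law of an $n$-view whose visible set is uniform among those containing $T_i$ and whose tokens follow $\nu_z(\cdot\mid x_{T_i})$. This view shows $b$ at $j_{i+1}$ with probability
$$p(b)=\frac{n-i}{K-i}\,\nu_z(X_{j_{i+1}}=b\mid x_{T_i}).$$
Let $\hat p(b)$ be the corresponding frequency in a run. An *ideal run* uses the conditionals of $\nu_z$ in place of the model. For runs started from $\Pi_\omega^z$, define
$$e_z(\omega)=\mathrm{TV}(\text{real run},\text{ideal run})+\sum_b\mathbb E_{\rm ideal}|\hat p(b)-p(b)|.$$

**Lemma 11.** *If the positions are uniform and $x\sim\nu_z$, then $\mathbb E\,e_z(\omega)\le\bar e:=\zeta\eta^2/K+N\sqrt{\Delta_n}/\eta$.*

*Proof.* The ideal chain $\mathcal P$ is reversible and positive semidefinite with respect to $\Pi_\omega^z$. In stationarity, two successive states have the law of two views of one sample $X$, through sets related by a Bernoulli–Laplace step. Hence every function $g$ of the view satisfies
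$$\mathbb E\,\mathrm{Var}(g\mid X)\le K\langle g,(I-\mathcal P)g\rangle.$$
Let $|g|\le1$ and $G=\mathbb E[g\mid X]$. Then $\mathbb E\,\mathrm{Var}(G\mid V_n)\le\mathbb E(G-g)^2=\mathbb E\,\mathrm{Var}(g\mid X)$. Applying (2) to $G$ gives
$$\mathrm{Var}\,g\le3\,\mathbb E\,\mathrm{Var}(g\mid X)+\delta\le3K\langle g,(I-\mathcal P)g\rangle+\delta,$$
where $\delta=\delta(T_i,x_{T_i})$. Iterating, we get $\mathrm{Var}(\mathcal P^jg)\le(1-1/(3K))^j+\delta$. Summing autocovariances gives $\mathrm{Var}\,\hat p(b)\le12K/N+\sqrt\delta$. By Jensen's inequality, the second part of $e_z$ has mean at most $\zeta\eta^2/(2K)$.

Averaged over $\omega$, each query of the ideal run is a uniform $n$-view of a sample from $\nu_z$, with a uniform masked position. By Pinsker's inequality, the model is on average within $\sqrt{\Delta_n}/\pi_z$ of the conditional under $\mu$. That conditional is within $1-\mu(Z=z\mid V_n)$ of the conditional under $\nu_z$. Moreover,
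$$\sum_z\pi_z\,\mathbb E_{\nu_z}[1-\mu(Z=z\mid V_n)]$$
is at most twice the Bayes error for $Z$, and hence at most $4\theta$. Coupling step by step bounds the mean of the first part of $e_z$ by $N(\sqrt{\Delta_n}+4\theta)/\eta$. ∎

Two consequences of the definition of $e_z$ will be used. First, a real run from $\Pi^z_\omega$ satisfies $\mathbb E\max_b|\hat p(b)-p(b)|\le e_z(\omega)$. Second, for hits with value $b$, a uniformly chosen hit is within total variation $e_z(\omega)/p(b)$ of $\Pi_\omega^z(\cdot\mid\text{hit})$.

To see the second, let $E$ be a set of hits, with frequency $\hat p_E$ in the ideal run. Its two probabilities are $\mathbb E[\hat p_E/\hat p(b)]$, with $0/0=0$, and $\mathbb E[\hat p_E]/p(b)$. They differ by at most $\mathbb E|\hat p(b)-p(b)|/p(b)$. Passing to the real run adds the total variation term. Note that $\Pi_\omega^z(\cdot\mid\text{hit})$ is exactly the stationary law at the next stage.

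*Correctness of Same.* Let $x\sim\nu_z$ and $x'\sim\nu_{z'}$ be independent, with $\pi_z,\pi_{z'}\ge\eta$. Let $\omega_i$ be the history given by $x'$. Let $p_i$ and $p_i'$ be the stationary hit probabilities under $z$ and $z'$. Put
$$\Lambda_i=\frac{\nu_z(x'_{T_i})}{\nu_{z'}(x'_{T_i})}.$$
This is a nonnegative supermartingale with $\Lambda_0=1$ and $\Lambda_{i+1}=\Lambda_ip_i/p_i'$. Let $\sigma$ be the first $i$ with $\Lambda_i<\eta$, or $m$ if there is none. Each of the following events has probability at most $\eta$:

- Some $p_i'$ is less than $\eta/(qK^2)$. This follows from a union bound over stages and token values.
- Some $\Lambda_i$ exceeds $1/\eta$. This is the maximal inequality.
- $z\ne z'$ and $\Lambda_m\ge\eta$. By Lemma 10(1) and a change of measure, this has probability at most $2\theta/\eta+2\theta/\eta^2$.

Outside these events, $p_i\ge b_0$ whenever $i+1<\sigma$.

Call stage $i$ *accurate* if $|\hat p_i-p_i|\le\zeta$ and $|\hat p_i'-p_i'|\le\zeta$. For the analysis, let the runs continue after the procedure returns, with an arbitrary new $v$ if there is no hit. Given $\omega_i$, the second run starts exactly from $\Pi^{z'}_{\omega_i}$. So all second runs are accurate except with probability $K\bar e/\zeta$.

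For the first runs, condition on $x'$ and the positions, outside the three events. Stage $0$ starts from its stationary law. By induction, stage $i<\sigma$ starts within total variation $\sum_{l<i}e_z(\omega_l)/b_0$ of $\Pi^z_{\omega_i}$. Since $m/b_0\le1/\zeta$, the probability that a first run before $\sigma$ is inaccurate is at most $(2/\zeta)\sum_{i<\sigma}e_z(\omega_i)$. A change of measure gives
$$\mathbb E_{\nu_{z'}}\big[e_z(\omega_i)\,\mathbf 1[\Lambda_i\ge\eta]\big]\le\eta^{-1}\,\mathbb E_{\nu_z}e_z(\omega_i)\le\bar e/\eta.$$
The total probability of inaccuracy is therefore at most $3K\bar e/(\zeta\eta)$.

Suppose all stages before $\sigma$ are accurate. Each estimate then has relative error at most $1/(10K)$, except possibly $\hat p_{\sigma-1}$. Its additive error contributes at most $\Lambda_{\sigma-1}\zeta/p'_{\sigma-1}\le\eta/(10K)$, before multiplication by the accumulated relative error. Hence
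$$|\hat\Lambda_i-\Lambda_i|\le(\Lambda_i+\eta)/4\qquad(i\le\sigma).$$
If $z=z'$, then $\Lambda_i=1$ throughout, and the procedure returns $1$. If $z\ne z'$, then $\Lambda_\sigma<\eta$, and it returns $0$. Including the cells of mass less than $\eta$, we conclude that for independent $x,x'\sim\mu$,
$$\Pr\big(\mathrm{Same}(x,x')\ne\mathbf 1[Z(x)=Z(x')]\big)\le(2k+6)\eta+\Gamma^C\sqrt{\Delta_n}.$$

*The probe.* Let $W_{yl}=\mathbf 1[\varphi(Z(x^l))=y]$. No landmark lies in the cell of $X$ with probability $\sum_z\pi_z(1-\pi_z)^d\le k/d\le\varepsilon/4$. All $d$ comparisons are correct except with probability $\varepsilon/4+\Gamma^C\sqrt{\Delta_n}$. Outside these events, the probe outputs $\varphi(Z(X))$. Lemma 10(3) gives the first bound.

With labeled landmarks, the first landmark in the cell of $X$ is an independent labeled sample from that cell. Its label differs from $\varphi(Z(X))$ with overall probability at most $3\alpha(m_1)+2k^2\theta$. This gives the second bound. The feature map makes at most $2dmN$ model calls. ∎

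## Appendix B. Analysis of the Toy Model

### B.1 Proof of Proposition 7

*(a)* Within one block and one class, the density lies in $[1/2,3/2]$. Let $f$ and $g$ be centered functions of unit variance on disjoint sets of tokens. Writing $U$ for the uniform law,
$$\mathbb E(f-g)^2\ge\tfrac12(\mathrm{Var}_Uf+\mathrm{Var}_Ug)\ge\tfrac23.$$
So their correlation is at most $2/3$. The maximal correlation of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975), so this bound holds within each class. It follows that $\|P_{S^c}f\|\le\frac23\|f\|$ for every $f(X_S)$ with mean zero in both classes. These functions have codimension at most $2$, so $\lambda_3(S)\le4/9$.

Put $t=1/(2\log^AK)$. A $\lceil K/\log^AK\rceil$-view simulates $\tilde V_t$ with probability $1-o(1)$. The number of fully visible blocks is binomial with mean at least $\lfloor K/w\rfloor2^{-w}K^{-1/2}\to\infty$. In each such block, $\sigma_1\sigma_2h$ has mean $Y/2$. A majority vote recovers $Y$ with probability $1-o(1)$.

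*(b)* Fix the mask. In each block, flip the sign of one of the first two tokens, choosing a visible one if possible. This map exchanges the two class distributions and preserves their mixture. It therefore leaves the prediction for each unflipped masked token unchanged. A flipped token is masked only when both of the first two tokens are masked, and its prediction is then uniform. So the vector of predictions has the same law in both classes.

*(c)* Draw $h$ uniformly at random. Among the training samples and the test sample, all blocks have distinct index strings except with probability at most $(K^{w/3}+1)^2K^2/K^w=o(1)$. Given distinct strings and the labels, the corresponding values of $h$ are independent uniform signs. All observed signs are then uniform and independent of the labels. The learner's error, averaged over $h$, is therefore at least $1/2-o(1)$. ∎

## References

- V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. STOC, 2020.
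- N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS, 2020.
- N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. SODA, 2024.
- K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
- H. Bao, L. Dong, S. Piao, and F. Wei. BEiT: BERT pre-training of image transformers. ICLR, 2022.
- Y. Cai and J. Q. Shi. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.
- G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
- Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. FOCS, 2022.
- T. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. Ann. Inst. H. Poincaré Probab. Statist., 2019.
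- J. Devlin, M.-W. Chang, K. Lee, and K. Toutanova. BERT: Pre-training of deep bidirectional transformers for language understanding. NAACL, 2019.
- P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. SIAM J. Math. Anal., 1987.
- M. Gromov and V. Milman. A topological application of the isoperimetric inequality. Amer. J. Math., 1983.
- J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- K. He, X. Chen, S. Xie, Y. Li, P. Dollár, and R. Girshick. Masked autoencoders are scalable vision learners. CVPR, 2022.
- B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. STOC, 2025.
- M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci., 1986.
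- R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. J. ACM, 2004.
- G. Lawler and A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. Trans. AMS, 1988.
- J. D. Lee, Q. Lei, N. Saunshi, and J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. NeurIPS, 2021.
- S. Li and I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831, 2026.
- J. Medina Moreira, L. Bardone, and L. Zdeborová. The hidden advantage of mask resampling: A theory of masked autoencoders. arXiv:2610.01578, 2026.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
- C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.
- C. Wei, S. M. Xie, and T. Ma. Why do pretrained language models help in downstream tasks? An analysis of head and prompt tuning. NeurIPS, 2021.
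- H. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math., 1975.
- Q. Zhang, Y. Wang, and Y. Wang. How mask matters: Towards theoretical understandings of masked autoencoders. NeurIPS, 2022.
- Q. Zhang, R. Zhou, Y. Wang, and Y. Wang. A theoretical framework for masked pretraining (MPT). JMLR 27, 2026. arXiv:2609.06460.
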